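# On the Capacities for Error Detection and Erasure Correction of Nonlinear Network Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When any $d$ edges of a unit-capacity network may fail, errors can be detected at the same rate at which erasures can be corrected. We study what remains of this principle for an arbitrary family of error patterns. The setting is an acyclic single-source network with large alphabets and an omniscient adversary. Let $k$ be the erasure capacity, that is, the smallest min-cut left by a pattern. We prove that the detection capacity equals $k$ on every network of depth at most two, and is at least $\min\{k,2\}$ on every network. The constant 2 is optimal. On a butterfly network in which each intermediate node may have one bad input and one bad output, the erasure capacity is the width, while the detection capacity tends to 2 as the length grows. For linear codes, even with nonlinear checks at the nodes, the limit is 1. On a family of layered networks we determine the linear and nonlinear detection capacities up to a factor depending only on the depth, and they are polynomially separated already at depth three. Finally, a single-sink topology has equal detection and erasure capacities, for all edge multiplicities and all pattern families, exactly when it is a series composition of networks of depth at most two.

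## I. Introduction

Network error correction began with the work of Yeung and Cai [1], [2]. If all edges have unit capacity and any $d$ of them may be affected, the theory parallels the classical one. Over large alphabets, the best rate for detecting errors and the best rate for correcting erasures both equal the min-cut minus $d$. Yang, Yeung and Zhang [3] found that a nonlinear code can have different distances for correction and for detection. Chen and Yeung [4] developed these distances for general weight measures. They closed by asking when the distances coincide, how they depend on the topology, and how erasures enter the picture.

A second line of research treats other adversaries: edges of unequal capacity [5], faulty nodes [6], and restricted sets of vulnerable edges [7], [8]. These works concern correction. They show that linear codes can be suboptimal and that cut-set bounds need not be tight, and the general problem is as hard as multiple unicast [9]. Linear codes are also known to be insufficient for detection when there are several sources [10]. A natural benchmark for any adversary is the *erasure capacity*, the rate available when the affected edges simply fail [11]. It can be attained against adversarial errors with the help of shared secrets [12].

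We ask how much of this benchmark survives, without secrets, for the weakest error control task, detection. This is the form that the questions of [4] take for codes of optimal rate. Write $C_{\rm era}$ for the erasure capacity and $C_{\rm det}$ for the detection capacity. Write $C_{\rm lin}$ for the detection capacity of linear codes, where nodes may also perform arbitrary checks. For acyclic single-source networks and unbounded alphabets, our contributions are as follows.

1. For every pattern family and any number of sinks, $C_{\rm det}=C_{\rm era}$ if the depth is at most two (Theorem III.4), and $C_{\rm det}\ge\min\{C_{\rm era},2\}$ at any depth (Theorem III.5).
2. No rate above 2 is guaranteed, however large $C_{\rm era}$ is. For every integer $k\ge2$, the infima over all networks and pattern families with $C_{\rm era}=k$ are
$$\inf C_{\rm det}=2,\qquad \inf C_{\rm lin}=1$$
(Corollary V.3). This collapse occurs on butterfly networks under a simple local weight measure (Theorem V.1).
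3. On a single-sink network of depth $2\ell-1$ with $C_{\rm era}=k$, we show that $C_{\rm det}=\Theta_\ell(k^{1/\lceil\ell/2\rceil})$ and $C_{\rm lin}=\Theta_\ell(k^{1/\ell})$ (Theorem V.2). For even $\ell$, nonlinear codes thus square the rate, up to a factor depending on $\ell$.
4. We determine the single-sink topologies on which $C_{\rm det}=C_{\rm era}$ for all edge multiplicities and all pattern families (Theorem VI.5).

Our codes restrict integer vectors to spheres, as in Behrend's construction [13]. The closest earlier work is that of Kosut, Tong and Tse [6], whose polytope codes combine local checks with quadratic identities to correct one faulty node in a class of planar networks. Related constructions appear in equality testing [14], entanglement distillation [15] and hashing [16]–[18]. We work over a polynomial ring and give each error pattern its own evaluation point, so that one code serves all patterns at once. The upper bounds come from repeatedly resampling the message along a path, each step being a copy operation in the sense of Zhang and Yeung [19].

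Section II sets up the model. Section III constructs the codes and Section IV proves the upper bound. Section V applies both to butterfly and layered networks. Section VI gives two toy examples and derives the topological characterization from them. Section VII concludes.

## II. Error Patterns and Detection Capacity

A *network* is a finite acyclic directed multigraph $G=(V,E)$ with a source $s$ and one or more sinks. The source has no input edges, the sinks have no output edges, and every node lies on a path from $s$ to a sink. The remaining nodes are *intermediate*. The *depth* is the largest number of edges on a path. Each edge carries one symbol from an alphabet $\mathcal Q$ of size $q$, and larger capacities are represented by parallel edges.

A code has a finite message set $\mathcal C$. The source sends functions of the message, and each intermediate node sends functions of its input symbols. The rate is $R=\log_q|\mathcal C|$. Let $y_e(x)$ be the symbol on edge $e$ when $x$ is sent and no error occurs. For $F\subseteq E$, put $y_F=(y_e)_{e\in F}$.

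A *pattern family* $\mathcal A$ is a nonempty family of subsets of $E$ that is closed under taking subsets. The adversary knows the code and the message. It picks $A\in\mathcal A$ and replaces the symbols on the edges of $A$ at will.

**Definition II.1 (Detection).** A code *detects* $\mathcal A$ if, for every sink $t$ and all distinct $x,x'\in\mathcal C$, the adversary cannot make $t$ receive $y_{{\rm In}(t)}(x')$ when $x$ is sent.

Suppose that a weight measure depends only on the support of the error, monotonically, and that $\mathcal A$ consists of the supports of weight at most $d$. Then Definition II.1 says that $d_1^{\min}>d$ at every sink, in the notation of [4]. A code that corrects $\mathcal A$ also detects it, so our upper bounds apply to correction as well.

**Definition II.2 (Capacities).** $C_{\rm det}$ is the supremum of the rates of codes that detect $\mathcal A$, over all alphabets. $C_{\rm lin}$ is the same supremum over *linear* codes, meaning that $\mathcal C$ and $\mathcal Q$ are vector spaces over a finite field and every $y_e$ is linear. Finally,
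$$C_{\rm era}=\min_{t}\ \min_{A\in\mathcal A}\ {\rm mincut}_{G-A}(s,t).$$

Linearity is required only in the absence of errors, so the comparison operations of [5], [6] are allowed. By [11], $C_{\rm era}$ is the capacity when the edges of $A$ are erased instead of corrupted.

A *labeling* is a map $\xi:V\to\mathcal C$. It *violates* an edge $e=(u,v)$ if $y_e(\xi(u))\ne y_e(\xi(v))$. The next two lemmas reduce detection to labelings.

**Lemma II.3.** *Let $G$ have a single sink $t$, and let a code detect $\mathcal A$. If the edges violated by $\xi$ form a member of $\mathcal A$, then $\xi(s)=\xi(t)$.*

*Proof.* Send $\xi(s)$, and put $y_e(\xi(v))$ on each violated edge $e=(u,v)$. By induction in topological order, every node $v\ne s$ receives $y_{{\rm In}(v)}(\xi(v))$ and therefore sends $y_{{\rm Out}(v)}(\xi(v))$. Apply Definition II.1 at $t$. ∎

Labelings with two values give a cut bound. Suppose that a cut separating $s$ from $t$ is crossed by $\mu$ edges of $G-A$, counting both directions. Then the symbols on these edges determine the message, so
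$$R\le\mu. \tag{1}$$

**Lemma II.4.** *Let $y_e$, $e\in E$, be functions on a finite set $\mathcal C$, each taking fewer than $q$ values. Assume the following.*

1. *For every intermediate node $v$, $y_{{\rm Out}(v)}$ is a function of $y_{{\rm In}(v)}$.*
2. *For every $A\in\mathcal A$ and every sink $t$, there is a subgraph $G'$ of $G-A$ containing $s$ and $t$ with two properties. Every node of $G'$ has a directed path to $t$ in $G'$, and every labeling that violates no edge of $G'$ has $\xi(s)=\xi(t)$.*

*Then these functions are the error-free symbols of a code of alphabet size $q$ that detects $\mathcal A$.*

*Proof.* Reserve an alarm symbol $*$. A node $v$ that receives $y_{{\rm In}(v)}(x)$ for some $x$ sends $y_{{\rm Out}(v)}(x)$, which is well defined by 1). Otherwise it sends $*$ on all its output edges.

Suppose that $x$ is sent, errors occur on $A$, and $t$ receives $y_{{\rm In}(t)}(x')$. No node of $G'$ raises the alarm, since it would propagate to $t$. Label $s$ by $x$, label $t$ by $x'$, and label each other node of $G'$ by a message consistent with its inputs. No edge of $G'$ is violated, so $x=x'$. ∎

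If the $y_e$ are linear, we use many copies in parallel and add one coordinate to $\mathcal Q$ for the alarm. This gives linear codes with vanishing loss of rate.

## III. Codes for Depth Two and for Rate Two

### A. An Arithmetic Construction

Let $T$ be an indeterminate. For a vector or matrix $P$ over $\mathbb Q[T]$, let $P[\theta,j]$ be the coefficient of $(T-\theta)^j$ in its expansion at $\theta$. Fix an integer $k\ge1$, a finite set $\Theta\subset\mathbb Z$, and finitely many row vectors $g_i\in\mathbb Q[T]^k$, $i\in\mathcal I$. For $x\in\mathbb Z[T]^{k\times N}$, put $y_i(x)=g_ix$. If $(T-\theta)^j$ divides $x'-x$, then
$$y_i(x')[\theta,j]-y_i(x)[\theta,j]=g_i(\theta)\,(x'-x)[\theta,j]. \tag{2}$$

By Lagrange interpolation, the values $g_i(\theta)$ can be prescribed independently at the different points of $\Theta$.

**Lemma III.1.** *For every $\epsilon>0$ there are $N$, $q$ and a finite set $\mathcal C\subset\mathbb Z[T]^{k\times N}$ with the following properties.*

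1. *Each $y_i$ takes fewer than $q$ values on $\mathcal C$, and $|\mathcal C|\ge q^{k-\epsilon}$.*
2. *For all $i,i'\in\mathcal I$, $\theta\in\Theta$ and $j\ge0$, the Euclidean inner product $\langle y_i(x)[\theta,j],\,y_{i'}(x)[\theta,j]\rangle$ is the same for all $x\in\mathcal C$.*

*Proof.* Choose positive integers $b,\Delta,B$ such that each $bg_i$ has degree at most $\Delta$ and has integer coefficients whose absolute values sum to at most $B$. Consider the $M^{kLN}$ matrices $x$ whose entries have degree less than $L$ and coefficients in $\{0,\dots,M-1\}$. On these matrices each $y_i$ takes fewer than
$$q=(2BM+1)^{(L+\Delta)N}+1$$
values. Fix $L$ and $M$ so large that
$$\frac{kL\log M}{(L+\Delta)\log(2BM+1)}>k-\epsilon .$$

The inner products in 2) vanish for $j\ge L+\Delta$. Each of the others lies in $b^{-2}\mathbb Z$ and has size $O(N)$. They therefore divide the matrices into $N^{O(1)}$ classes. For large $N$, the largest class is the required set. ∎

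Let $\mathcal C$ be such a set, and let $\mathbf 1_l$ denote the $l$-th unit vector. The next lemma says that a path with one intermediate node can verify a full symbol, even when its two edges carry different functions of the message.

**Lemma III.2.** *Suppose that $g_{a_l}(\theta)=g_{b_l}(\theta)=\mathbf 1_l$ for $l=1,\dots,k$ and some $\theta\in\Theta$. If $x,x',x_1,\dots,x_k\in\mathcal C$ satisfy*
$$y_{a_l}(x)=y_{a_l}(x_l),\qquad y_{b_l}(x_l)=y_{b_l}(x')\qquad(1\le l\le k),$$
*then $x=x'$. In particular, each of $(y_{a_l})_l$ and $(y_{b_l})_l$ is injective on $\mathcal C$.*

*Proof.* Suppose $x\neq x'$. Let $j$ be the least index with $(x'-x)[\theta,j]\ne0$, and let row $l$ of this matrix be $\delta\ne0$. Put $\alpha(\cdot)=y_{a_l}(\cdot)[\theta,j]$ and $\beta(\cdot)=y_{b_l}(\cdot)[\theta,j]$. By (2),
$$\alpha(x')=\alpha(x)+\delta,\qquad \beta(x')=\beta(x)+\delta .$$
By the hypothesis and Lemma III.1,
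$$\langle\alpha(x),\beta(x')\rangle=\langle\alpha(x_l),\beta(x_l)\rangle=\langle\alpha(x),\beta(x)\rangle ,$$
so $\langle\alpha(x),\delta\rangle=0$. Hence $\|\alpha(x')\|^2=\|\alpha(x)\|^2+\|\delta\|^2$, which contradicts Lemma III.1. The last assertion follows by taking all $x_l=x'$ or all $x_l=x$. ∎

For $k=2$, paths of any length can be handled. Codes of size $q^{2-o(1)}$ with the following property are due to Wei, Zhang and Ge [17], building on [16]. We include a short proof in the present setting.

**Lemma III.3.** *Let $k=2$, and let one of the $g_i$ be the constant vector $(0,1)$. Suppose that $g_{i_r}(\theta)=(1,r)$ for $r=1,\dots,m$ and some $\theta\in\Theta$. If $x_0,\dots,x_m\in\mathcal C$ satisfy $x_m=x_0$ and $y_{i_r}(x_{r-1})=y_{i_r}(x_r)$ for all $r$, then all the $x_r$ are equal.*

*Proof.* Otherwise, let $j$ be the least index for which the matrices $x_r[\theta,j]$ are not all equal. Let $\alpha_r,\beta_r$ be the two rows of $x_r[\theta,j]$. By (2),
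$$\alpha_r-\alpha_{r-1}+r(\beta_r-\beta_{r-1})=0 .$$
Summing over $r$ gives $m\beta_0=\beta_0+\dots+\beta_{m-1}$. By Lemma III.1, applied to the vector $(0,1)$, all the $\beta_r$ have the same norm. Strict convexity makes them equal. Then the $\alpha_r$ are equal too, a contradiction. ∎

### B. Two Cases in Which the Erasure Capacity Is Attained

**Theorem III.4.** *For every network of depth at most two and every pattern family, $C_{\rm det}=C_{\rm era}$.*

*Proof.* Fix a sink $t$ and discard the nodes with no path to $t$. Every remaining edge leaves $s$ or enters $t$, so no edge crosses a cut backwards. Thus (1) gives $C_{\rm det}\le C_{\rm era}$.

Now let $k=C_{\rm era}\ge1$. For each pair $(A,t)$, choose $k$ edge-disjoint paths from $s$ to $t$ in $G-A$, together with a separate point $\theta$. For $e\in{\rm Out}(s)$, choose $g_e$ so that at each such point, $g_e(\theta)=\mathbf 1_l$ if $e$ lies on the $l$-th path belonging to $\theta$, and $g_e(\theta)=0$ otherwise. For an output edge $f$ of an intermediate node $v$, put
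$$g_f=\sum_{e\in{\rm In}(v)}\lambda_{ef}\,g_e .$$
Here $\lambda_{ef}\in\mathbb Q[T]$ is chosen with $\lambda_{ef}(\theta)=1$ if $e,f$ are consecutive on a path belonging to $\theta$, and $\lambda_{ef}(\theta)=0$ otherwise.

Take $\mathcal C$ from Lemma III.1. Since $y_f=\sum_e\lambda_{ef}y_e$, condition 1) of Lemma II.4 holds. For condition 2), let $G'$ be the union of the chosen paths. Apply Lemma III.2 with $a_l$ and $b_l$ the first and last edges of the $l$-th path, and $x_l$ the label of its middle node. If the path is a single edge, take $x_l=\xi(s)$. The rate is at least $k-\epsilon$. ∎

**Theorem III.5.** *For every network and every pattern family,*
$$C_{\rm det}\ge\min\{C_{\rm era},2\},\qquad C_{\rm lin}\ge\min\{C_{\rm era},1\}.$$

*Proof.* If $C_{\rm era}\ge1$, put $y_e(x)=x$ on all edges and let $G'$ be a surviving path. This gives linear codes of rate approaching 1.

Suppose $C_{\rm era}\ge2$. We first color the edges, following the subtree decomposition of Fragouli and Soljanin [20]. Proceed in topological order, and let $e\in{\rm Out}(v)$. If $v\ne s$ and all input edges of $v$ have the same color, let $\rho(e)$ be that color. Otherwise let $\rho(e)=e$.

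By induction, every path from $s$ that ends with $e$ contains the edge $\rho(e)$, and has color $\rho(e)$ from that edge onward. Hence the edges of a given color on a path from $s$ are consecutive, and edge-disjoint paths from $s$ share no color.

Take $k=2$ and $\mathcal I=E\cup\{0\}$, with $g_0=(0,1)$. For each sequence $(i_1,\dots,i_m)$ of distinct edges, reserve a point $\theta$ and prescribe $g_{i_r}(\theta)=(1,r)$. Take $\mathcal C$ from Lemma III.1, and let edge $e$ carry $g_{\rho(e)}x$.

A node whose inputs all have one color forwards their common symbol. A node with inputs of two colors can recover $x$, by Lemma III.3 with $m=2$. So condition 1) of Lemma II.4 holds.

For condition 2), let $G'$ be the union of two edge-disjoint paths from $s$ to $t$ in $G-A$. Walk along one path and back along the other. The walk splits into monochromatic runs with distinct colors $i_1,\dots,i_m$, and both $s$ and $t$ are ends of runs. If a labeling violates no edge of $G'$, then the labels at the ends of the runs satisfy the hypothesis of Lemma III.3. Hence $\xi(s)=\xi(t)$. ∎

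## IV. An Upper Bound by Folding Paths

In this section the network has a single sink, and we fix a code of rate $R$ that detects $\mathcal A$. Let $X$ be uniform on $\mathcal C$. Logarithms are to base $q$, so $H(X)=R$.

Let $\mathsf K$ be a channel with input set $\mathcal C$, and let $U$ be a function on $\mathcal C$. The channel $\mathsf K^U$ first replaces its input $x$ by a uniformly random message with the same value of $U$, and then applies $\mathsf K$. Let $W$ and $W'$ be the outputs of $\mathsf K$ and $\mathsf K^U$ on input $X$, and write $U$ also for $U(X)$. Then $(U,W')$ has the same distribution as $(U,W)$, and $X-U-W'$ is a Markov chain. So for any function $Z$ of $U$,
$$I(X;W'\mid Z)=I(U;W\mid Z). \tag{3}$$

**Definition IV.1 (Fold).** A *fold* of a path is a sequence $F_0=\{f_0\}$, $F_j=\{f_{-j},f_j\}$ for $1\le j\le r$, where $f_{-r},\dots,f_r$ are distinct edges occurring on the path in this order. If the code is linear, any sequence $F_0,\dots,F_r$ of distinct single edges of the path also counts as a fold.

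A channel *follows* the fold if, on input $x=x_{r+1}$, it successively draws messages $x_r,\dots,x_1$ with $y_{F_j}(x_j)=y_{F_j}(x_{j+1})$, and then outputs $y_{F_0}(x_1)$.

A *spread* is a set of internally vertex-disjoint paths from $s$ to $t$ such that the edges outside these paths form a member of $\mathcal A$.

**Lemma IV.2.** *For each path $P_a$ of a spread, let $W_a$ be the output on input $X$ of a channel that follows a fold of $P_a$. Then for every function $Z$ of $X$,*
$$R\le H(Z)+\sum_a I(X;W_a\mid Z). \tag{4}$$

*Proof.* Run the channels independently given $X$. We claim that $W=(W_a)_a$ determines $X$. Suppose that $x$ and $x'$ can produce the same outputs. Fix a path, and let $(x_j)$ and $(x'_j)$ be the corresponding sequences drawn by its channel.

If the fold consists of nested pairs, the edges $f_{-r},\dots,f_r$ cut the path into $2r+2$ stretches of nodes. Label these stretches in order by
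$$x,\ x_r,\ \dots,\ x_1,\ x'_1,\ \dots,\ x'_r,\ x' .$$
The labels on the two sides of $f_{\pm j}$ agree under $y_{F_j}$ for $j\ge1$. Those on the two sides of $f_0$ agree under $y_{F_0}$, because the outputs are equal.

If the code is linear and the fold consists of single edges, telescoping gives $x'-x=\delta_0+\dots+\delta_r$ with $y_{F_j}(\delta_j)=0$. Start with the label $x$ at $s$, and add $\delta_j$ on crossing the edge of $F_j$.

In both cases no edge of the path is violated, $s$ has label $x$, and $t$ has label $x'$. The paths are internally disjoint, so these labelings can be combined. Lemma II.3 gives $x=x'$, proving the claim.

Therefore $R=H(Z)+I(X;W\mid Z)$. Since the $W_a$ are independent given $X$, the last term is at most $\sum_aI(X;W_a\mid Z)$. ∎

**Definition IV.3 (Shuffle).** The pair $(G,\mathcal A)$ is a *$(k,\ell)$-shuffle* if there are an abelian group $\Gamma$ of order $k$ and distinct edges $e_{j,a}$, for $1\le j\le\ell$ and $a\in\Gamma$, with the following property. For all $d_1,\dots,d_\ell\in\Gamma$ there is a spread $(P_a)_{a\in\Gamma}$ in which $P_a$ passes through $e_{1,a+d_1},\dots,e_{\ell,a+d_\ell}$ in this order.

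**Theorem IV.4.** *Let $(G,\mathcal A)$ be a $(k,\ell)$-shuffle. Take $\kappa=2$ for an arbitrary code, or $\kappa=1$ for a linear code, and put $p=\lceil\ell/\kappa\rceil$. Then*
$$R\le\kappa+\frac{k-\kappa}{p}\qquad\text{and}\qquad R\le\ell\,k^{1/p}.$$

*Proof.* Put $r=p-1$, so that $\kappa r+1\le\ell$. For $0\le j\le r$ and $b\in\Gamma$, define
$$F_{j,b}=\{e_{p-j,b},\,e_{p+j,b}\}\ \text{ if }\kappa=2,\qquad F_{j,b}=\{e_{j+1,b}\}\ \text{ if }\kappa=1 .$$
Let $Y_{j,b}=y_{F_{j,b}}(X)$, so that $H(Y_{j,b})\le\kappa$. For any $j\le r$ and $c_1,\dots,c_j\in\Gamma$, there is a spread in which $F_{0,a},F_{1,a+c_1},\dots,F_{j,a+c_j}$ is a fold of $P_a$ for every $a$.

We shall choose shifts $c_j$ and functions $Z_j$ of $X$, with $Z_0$ constant. Let $\mathsf K_{0,a}$ be the deterministic channel $y_{F_{0,a}}$, and put
$$\mathsf K_{j,a}=\mathsf K_{j-1,a}^{\,U},\qquad U=(Y_{j,a+c_j},Z_j).$$
Let $W_{j,a}$ be the output of $\mathsf K_{j,a}$ on input $X$. These channels follow the folds above, so (4) holds for $(W_{j,a})_a$ for every $j$. Define
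$$\Psi_j=\sum_aI(X;W_{j,a}\mid Z_j).$$
Then $\Psi_0\le k$ and $R\le H(Z_r)+\Psi_r$. By (3),
$$\Psi_j=\sum_aI(Y_{j,a+c_j};W_{j-1,a}\mid Z_j).$$
Averaging over $c_j$ shows that, once $Z_j$ is fixed, we can choose $c_j$ with
$$\Psi_j\le\frac1k\sum_{b}\sum_aI(Y_{j,b};W_{j-1,a}\mid Z_j). \tag{5}$$

*First bound.* Take every $Z_j$ constant. For each $b$, inequality (4) with $Z=Y_{j,b}$ gives
$$\sum_aI(Y_{j,b};W_{j-1,a})=\Psi_{j-1}-\sum_aI(X;W_{j-1,a}\mid Y_{j,b})\le\Psi_{j-1}-(R-\kappa).$$
By (5), $\Psi_j\le\Psi_{j-1}-(R-\kappa)$. Hence $R\le\Psi_r\le k-r(R-\kappa)$, which rearranges to the first bound.

*Second bound.* We condition on a random sample, as in correlation rounding [21]. Let $m=\lceil k^{1/p}\rceil$, and let $b_1,\dots,b_m$ be independent and uniform on $\Gamma$. For every outcome, the chain rule gives
$$\sum_{i=1}^m\sum_aI\big(Y_{j,b_i};W_{j-1,a}\mid Z_{j-1},Y_{j,b_1},\dots,Y_{j,b_{i-1}}\big)\le\Psi_{j-1}.$$
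Take expectations. There are then an index $i\le m$ and values $b_1,\dots,b_{i-1}$ such that, for
$$Z_j=(Z_{j-1},Y_{j,b_1},\dots,Y_{j,b_{i-1}}),$$
the right side of (5) is at most $\Psi_{j-1}/m$. Each step adds at most $\kappa(m-1)$ to the entropy of $Z_j$. Consequently
$$R\le\kappa r(m-1)+km^{-r}\le(\kappa r+1)k^{1/p}\le\ell\,k^{1/p}. \qquad∎$$

## V. Butterfly and Layered Networks

### A. The Butterfly Network

Let $k=2^\nu$ with $\nu\ge1$, and let $n\ge1$. The network ${\rm BF}(k,n)$ has intermediate nodes $(i,a)$ for $0\le i\le n$ and $a\in\mathbb F_2^\nu$. Index the coordinates of $\mathbb F_2^\nu$ modulo $\nu$. For $1\le i\le n$, node $(i-1,a)$ has a *straight* edge to $(i,a)$ and a *cross* edge to $(i,a+\mathbf 1_i)$. Two parallel edges join $s$ to each $(0,a)$, and two join each $(n,a)$ to $t$.

Define the weight of an error as the largest number of bad input edges, or of bad output edges, at any intermediate node. Let $\mathcal A$ consist of the supports of weight at most 1. Detecting $\mathcal A$ then means $d_1^{\min}\ge2$.

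**Theorem V.1.** *For ${\rm BF}(k,n)$ with this pattern family, $C_{\rm era}=k$, whereas*
$$2\le C_{\rm det}\le2+\frac{2k(\nu+1)}{n},\qquad 1\le C_{\rm lin}\le1+\frac{k(\nu+1)}{n}.$$

*Proof.* The edges between consecutive levels form disjoint copies of $K_{2,2}$. A pattern meets each copy in a matching, so it misses one of the two perfect matchings of that copy. It also leaves one edge of each parallel pair at $s$ and at $t$. Hence $k$ disjoint paths survive.

Conversely, $k$ internally disjoint paths from $s$ to $t$ use exactly one input and one output of every intermediate node, so they form a spread. Thus $C_{\rm era}=k$, and the lower bounds follow from Theorem III.5.

Put $\ell=\lceil n/(\nu+1)\rceil$. Let $e_{j,a}$ be the straight edge entering $(1+(j-1)(\nu+1),a)$. Between two consecutive marked steps there are $\nu$ steps, one in each coordinate direction. At each of them we may send all paths straight or all paths across, and so realize any shift in $\mathbb F_2^\nu$. The network is therefore a $(k,\ell)$-shuffle. The first bound of Theorem IV.4 completes the proof. ∎

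### B. Layered Networks

For $k,\ell\ge2$, the network $\Lambda(k,\ell)$ has *main* edges $e_{j,a}$ for $1\le j\le\ell$ and $a\in\mathbb Z_k$. The main edges of layer 1 start at $s$ and those of layer $\ell$ end at $t$. All their other endpoints are distinct nodes. For $j<\ell$, a *connecting* edge joins the head of each $e_{j,a}$ to the tail of each $e_{j+1,b}$. The depth is $2\ell-1$.

Let $\mathcal A$ consist of all patterns whose deletion leaves min-cut $k$. These patterns cost nothing as erasures: $C_{\rm era}=k$.

**Theorem V.2.** *For $\Lambda(k,\ell)$ with this pattern family,*
$$\tfrac14k^{1/\lceil\ell/2\rceil}\le C_{\rm det}\le\ell\,k^{1/\lceil\ell/2\rceil},\qquad \tfrac14k^{1/\ell}\le C_{\rm lin}\le\ell\,k^{1/\ell}.$$

*Proof.* The network is a $(k,\ell)$-shuffle, so Theorem IV.4 gives the upper bounds.

For the lower bounds, let $p=\ell$ in the linear case and $p=\lceil\ell/2\rceil$ in the general case. Put $m=\lfloor k^{1/p}\rfloor$. Let $J$ be the set of all maps $\phi:\{1,\dots,p\}\times\mathbb Z_k\to\{1,\dots,m\}$, and put
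$$J_{j,a}=\{\phi:\phi(j,a)=1\},\qquad k'=|J|\big(1-(1-m^{-p})^k\big).$$
For uniform $\phi$, the events $\phi\in J_{j,a}$ are independent and have probability $1/m$. The number $k'$ is an integer, and $k'>|J|/2$ because $m^p\le k$.

In both constructions, each main edge carries $|J|/m$ symbols, and each connecting edge repeats the main edge before it. The message has $k'$ dimensions. The rate therefore approaches $k'm/|J|\ge k^{1/p}/4$. We take $G'$ to be the union of $k$ edge-disjoint paths $P_1,\dots,P_k$ in $G-A$. These paths use every main edge exactly once.

*Linear case.* Let $(y_\phi)_{\phi\in J}$ be the coordinates of an MDS code of dimension $k'$. Edge $e_{j,a}$ carries $y_\phi$ for all $\phi\in J_{j,a}$. Each layer carries $|J|(1-(1-1/m)^k)\ge k'$ distinct coordinates. The tails of the next layer can thus recover the message, and condition 1) of Lemma II.4 holds.

Let $S_l$ be the set of $\phi$ carried by all edges of $P_l$. The events $\phi\in S_l$ are independent and have probability $m^{-p}$, so $|\bigcup_lS_l|=k'$. If no edge of $G'$ is violated, then $\xi(s)$ and $\xi(t)$ agree in $k'$ coordinates and are equal.

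*General case.* Apply Lemma III.1 in dimension $k'$, with two copies of $J$ as the index set. This gives symbols $y_\phi$ and $y'_\psi$ for $\phi,\psi\in J$. Reserve a point, as in Lemma III.2, for every sequence of $k'$ pairs $(\phi_i,\psi_i)$ with distinct first entries and distinct second entries.

For $j\le p$, edge $e_{j,a}$ carries $y_\phi$ for $\phi\in J_{j,a}$. For $p+j\le\ell$, edge $e_{p+j,a}$ carries $y'_\psi$ for $\psi\in J_{j,a}$. By Lemma III.2, any $k'$ symbols of one kind determine the message. So condition 1) holds as before.

Let $v_l$ be the tail of the main edge of $P_l$ in layer $p+1$. Let $S_l$ be the intersection of the sets $J_{j,a}$ attached to the main edges of $P_l$ before $v_l$. Let $S'_l$ be the corresponding intersection after $v_l$. If $\ell$ is odd, we also intersect $S'_l$ with $J_{p,l}$, so that it too involves $p$ sets. By independence,
$$S_l\setminus\bigcup_{i<l}S_i\qquad\text{and}\qquad S'_l\setminus\bigcup_{i<l}S'_i$$
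both have size $|J|m^{-p}(1-m^{-p})^{l-1}$. Match these two sets for each $l$. This yields $k'$ pairs $(\phi,\psi)$ with distinct first entries and distinct second entries.

If no edge of $G'$ is violated, each pair arising from $P_l$ satisfies
$$y_\phi(\xi(s))=y_\phi(\xi(v_l)),\qquad y'_\psi(\xi(v_l))=y'_\psi(\xi(t)).$$
Lemma III.2 gives $\xi(s)=\xi(t)$. ∎

For $\ell=2$ the depth is three, and the theorem gives $C_{\rm det}\ge k/4$ against $C_{\rm lin}\le2\sqrt k$.

**Corollary V.3.** *Let $k\ge2$ be an integer. Over all networks and pattern families with $C_{\rm era}=k$, we have $\inf C_{\rm det}=2$ and $\inf C_{\rm lin}=1$.*

*Proof.* Combine Theorem III.5 with the first bound of Theorem IV.4 for $\Lambda(k,\ell)$, letting $\ell\to\infty$. ∎

The collapse cannot happen at bounded depth.

**Proposition V.4.** *Every network of depth at most $h$ with $C_{\rm era}=k\ge1$ has $C_{\rm lin}\ge k^{1/h}/4$. For $h\ge3$ and $k\ge2$, some such network and pattern family have $C_{\rm det}\le h\,k^{4/h}$.*

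*Proof.* Let $m=\lfloor k^{1/h}\rfloor$ and $J=\{1,\dots,m\}^E$. Take an MDS code of dimension $\lceil|J|/2\rceil$ with coordinates indexed by $J$. An edge carries coordinate $\phi$ if it ends a path from $s$ on all of whose edges $\phi=1$. Condition 1) of Lemma II.4 holds, and each edge carries at most $|J|/m$ coordinates.

Given $k$ edge-disjoint paths to a sink, a fraction at least $1-(1-m^{-h})^k>1/2$ of the coordinates is carried along the whole of one of them. This gives condition 2), and the rate approaches at least $m/2$.

For the second assertion, use $\Lambda(k,\lceil h/2\rceil)$ and Theorem V.2. ∎

## VI. Two Toy Examples and the Topology

**Example VI.1 (Depth three and rate three).** The nodes are $s,u,v,t$. For $i=1,2,3$ there are edges $a_i:s\to u$, $b_i:u\to v$ and $c_i:v\to t$. There are also two edges $f_1,f_2:s\to t$. Let $\mathcal A$ consist of the patterns that leave min-cut at least 3. Then $C_{\rm era}=3$, and we show that
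$$C_{\rm det}\le 11/4 .$$

Put $B_i=y_{b_i}(X)$, $Y=y_{\{a_1,c_1\}}(X)$ and $Z=y_{\{f_1,f_2\}}(X)$. If $x,x'$ agree on $b_1,b_2,b_3$, then the labeling $(x,x,x',x')$ of $(s,u,v,t)$ can violate only $f_1$ and $f_2$. By Lemma II.3, $(B_1,B_2,B_3)$ determines $X$. Hence
$$\sum_iI(Y;B_i)\le3-H(B_1,B_2,B_3\mid Y)=3-H(X\mid Y)\le5-R .$$

Let $W_i$ be the output of the channel $y_{b_i}^{\,Y}$ on input $X$. Suppose that $x,x'$ give the same $(Z,W_i)$, through resampled messages $\tilde x,\tilde x'$. The labeling $(x,\tilde x,\tilde x',x')$ violates none of $a_1,b_i,c_1,f_1,f_2$, so $x=x'$. By (3),
$$R\le H(Z)+I(X;W_i)\le2+I(Y;B_i).$$
Summing over $i$ gives $3R\le11-R$, as claimed.

**Remark VI.2.** The same gap occurs under the Hamming weight with a restricted adversary, the model of [7]. Replace $b_i$ by five parallel edges from $u$ to a new node $u_i$, followed by $b_i:u_i\to v$. Let $f_1,f_2$ start at a new node $s'$, joined to $s$ by 14 parallel edges. Allow up to 14 errors among the new edges and $a_2,a_3,c_2,c_3$.

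Deleting $j$ such edges from the long route leaves flow at least $\max\{3-j,1\}$ there, and at least $\min\{j,2\}$ on the short route. So $C_{\rm era}=3$. Extend the two labelings above by giving each new node the label of its out-neighbor. Each then violates at most 14 edges, all of them vulnerable. So again $C_{\rm det}\le11/4$.

**Example VI.3 (The Wheatstone bridge).** Take two parallel edges for each of $su,sv,uv,ut$, and one edge $vt$. Let only the edges $su$ be vulnerable. Then $C_{\rm era}=1$.

Put the whole message on each doubled edge and a constant on $vt$. Let $G'$ consist of all edges except those from $s$ to $u$. A labeling that violates no edge of $G'$ has $\xi(s)=\xi(v)=\xi(u)=\xi(t)$. Lemma II.4 gives $C_{\rm det}\ge2$. Thus the detection capacity can also exceed the erasure capacity.

**Remark VI.4.** In the same graph, take one edge $su$ and $d$ parallel edges in each of the other four positions. Put $y_e(x)=x$ on all edges. The code of Lemma II.4 has $d_1^{\min}\ge d$ under the Hamming weight.

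Now send $x$ and change $su$ to $x'$, or send $x'$ and corrupt one edge $sv$. In both cases the sink receives $x'$ from $u$ and the alarm from $v$. Hence $d_0^{\min}\le2$. So the inequality $d_0^{\min}\ge d_1^{\min}$ stated in [4, Sec. IV-B] fails in general, and no unbounded function of $d_1^{\min}$ is a lower bound on $d_0^{\min}$.

The two examples are the only obstructions to equality. A *thickening* of a network replaces each edge by one or more parallel edges. A *series composition* identifies the sink of each network in a list with the source of the next. We use Duffin's theorem [22] in the directed form of [23]: an acyclic digraph with one source and one sink is series-parallel if and only if it contains no subdivision of the Wheatstone bridge.

**Theorem VI.5.** *For a single-sink network $G_0$ without parallel edges, the following are equivalent.*

1. *$C_{\rm det}=C_{\rm era}$ for every thickening of $G_0$ and every pattern family.*
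2. *$G_0$ is a series composition of networks of depth at most two.*

*Proof.* Assume 2). A minimum cut of $G-A$ can be taken inside one component of the composition, with no backward edges. So (1) gives $C_{\rm det}\le C_{\rm era}$.

For the reverse inequality, choose the vectors $g_e$ in every component as in Theorem III.4, with the same $k=C_{\rm era}$ and disjoint sets of points. Apply Lemma III.1 once, to all of them. By Lemma III.2, each junction node can recover the message from its inputs. Also, a labeling that violates none of the chosen paths gives consecutive junctions the same label. Lemma II.4 now gives 1).

Assume that 2) fails. In each of the two cases below we select a subgraph. Every edge outside it has multiplicity 1 and may be added to any pattern.

*Case 1: $G_0$ is not series-parallel.* Select a subdivided bridge with terminals $s',t'$ and middle nodes $u,v$. Add a path from $s$ to $s'$ and a path from $t'$ to $t$. By acyclicity, these paths meet the bridge only at $s'$ and $t'$. Give multiplicity 1 to the branch from $v$ to $t'$ and multiplicity 2 to the other selected edges. Among the selected edges, make only the branch from $s'$ to $u$ vulnerable.

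Then $C_{\rm era}=1$. As in Example VI.3, put the message on the doubled edges and constants elsewhere. Let $G'$ be the selected subgraph without the vulnerable branch. This gives $C_{\rm det}\ge2$.

*Case 2: $G_0$ is series-parallel.* Write it as a series composition of single edges and parallel compositions. Some parallel composition has depth at least three. It therefore contains internally disjoint paths $P,P'$ between its terminals, where $P$ has at least three edges. Select $P$ and $P'$, together with paths joining the terminals to $s$ and $t$.

Choose edges $a,b,c$ on $P$, in this order, and an edge $f$ on $P'$. Give $f$ multiplicity 2 and the other selected edges multiplicity 3. Allow all patterns that leave min-cut at least 3, so that $C_{\rm era}=3$.

Removing $a,b,c,f$ splits the selected subgraph into four pieces, which play the roles of $s,u,v,t$ in Example VI.1. Use the labelings of that example, constant on each piece. The unviolated edges still carry a flow of 3, so the same argument gives $C_{\rm det}\le11/4$. ∎

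## VII. Conclusion

For arbitrary error patterns on acyclic networks, nonlinear codes detect errors at the erasure capacity whenever the depth or the erasure capacity is at most two. This already fails when both equal three. In deep networks the guaranteed rate is exactly 2, and it is 1 for linear codes. Among single-sink topologies, the two capacities always agree precisely on series compositions of networks of depth at most two.

The following problems remain open.

1. Our unbounded gaps use weight measures other than the Hamming weight. For the Hamming weight with a restricted adversary we have only the gap of Remark VI.2. Is $C_{\rm det}$ at least a constant fraction of $C_{\rm era}$ in that model?
2. By Proposition V.4, the worst-case exponent of $k$ at depth $h\ge3$ lies between $1/h$ and $4/h$. What is its value?
3. What is the capacity for joint error correction and detection on networks of depth two?
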